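\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Emf}{E_{\mathrm{mf}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Multiple-Population Discrete-Time Mean Field Games with Long-Lived Players: The Limit of Symmetric Equilibrium Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite stochastic games played by $N$ populations of $n$ players, with mean-field interaction, strictly positive transition probabilities and discount factor $1-1/L$, when $n$ and $L$ grow together. The players observe a public lottery and the number of members of each population who move between each pair of states. Equilibria are perfect, public and symmetric within populations. No monotonicity is assumed. If $L/n\to0$, every limit of equilibrium payoffs is the payoff of a possibly random stationary mean-field equilibrium. Our main result gives the exact limit of the set of equilibrium payoffs when $L/n\to\infty$ and $(\log L)/n\to\kappa\in[0,\infty]$. It requires that individual transitions do not depend on the other players and have full rank, and that the limit set has nonempty interior. The last condition is not needed for $N=1$, and holds for an open dense set of rewards for $N\ge2$. For $\kappa=0$ the limit consists of the feasible vectors which give each population an amount between the least and the most it can get when it is the only population that optimizes. Thus two populations can escape the mean-field prediction as soon as $L/n\to\infty$, even when the mean-field equilibrium is unique, while the payoff of a single population obeys it for all subexponential $L$.
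\end{abstract}

\section{Introduction.}

Mean-field games replace a large finite set of players by a continuum. In discrete time they go back to Jovanovic and Rosenthal \cite{JR}, and in continuous time to Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}. Wi\k{e}cek \cite{W} introduced the discrete-time model with several populations and studied the existence of its equilibria for discounted and total payoffs. He named two further topics: the relation to games with finitely many players, and long-run average rewards. Together they raise the question on which the use of the model depends. If the players are many but also live long, does the multiple-population mean-field game describe their equilibria? If it does not, what does?

The two iterated limits have been studied separately. For a fixed horizon or discount factor, mean-field equilibria are approximate equilibria of large games \cite{SBR}. Conversely, under suitable noise, equilibria of large games approach those of the continuum model \cite{Green,Sabourian,FLP,AS,Lacker}; without noise this may fail \cite{DGG}. For average rewards there are counterexamples in both directions \cite{WA,CR}, and positive results for restricted classes, such as open-loop equilibria of displacement monotone games \cite{TZ}. For a fixed number of players and a discount factor tending to one, the limit of the perfect public equilibrium payoffs is described in \cite{FL,FLM} for repeated games and in \cite{HSTV} for stochastic games.

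The closest work is that of Sugaya and Wolitzky \cite{SW1,SW2}, who let patience vary together with the monitoring and the number of players in repeated games. They show that cooperation is impossible if the information per player is small compared with the discount rate, and prove a near converse under an identification condition. They also show that collective incentives, as in strongly symmetric equilibria, need far more patience. Their games have no individual states.

In this article we consider the joint limit for finite games with $N$ populations of $n$ players, strictly positive transition probabilities and expected lifetime $L$. The players see anonymous counts of moves and a public lottery, and all members of a population use the same public strategy. For $L/n\to0$, limits of equilibrium payoffs are payoffs of possibly random mean-field equilibria. For $(\log L)/n\to\kappa$ they lie in an explicit convex set $K_\kappa$ (Theorem \ref{thm:upper}). The main result, Theorem \ref{thm:main}, says that $K_\kappa$ is the exact limit if also $L/n\to\infty$, the transitions are uncoupled and of full rank, and $K_\kappa$ has nonempty interior. For $N\geq2$ the last condition is generic in the uniform norm (Theorem \ref{thm:generic}).

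Under these conditions the limit is the same in the whole range between linear and exponential lifetimes:
\[
K_0=F\cap\prod_{i=1}^N[m_i,M_i].
\]
Here $F$ is the set of feasible long-run payoffs, and $m_i,M_i$ are the extreme payoffs of population $i$ when its members optimize in the mean-field sense and the other populations behave arbitrarily. For $N=1$ this is the set of mean-field equilibrium payoffs. For $N\ge2$ it can be much larger. In a public good game (Example \ref{ex}), publishing the statistics of two halves of a population separately moves the best limit payoff from free riding to the social optimum. The number of populations is therefore an essential parameter of the model.

Section 2 describes the games and Section 3 fixes the notation. Section 4 bounds the equilibrium payoffs from outside, and Section 5 shows that the bound is attained. Section 6 contains final comments.

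\section{The model}

The game with $N$ populations of $n$ players is given by the following objects.
\begin{itemize}
\item The stages are $t=0,1,\ldots$. A member of population $i$ has a private state in a finite set $S^i$ and chooses actions from a finite set $A^i$. Each of these sets has at least two elements.
\item The {\em global state} $\hat\mu_t\in\prod_i\Delta(S^i)$ lists the empirical distributions of states in the populations. Likewise $\hat\tau_t\in\prod_i\Delta(S^i\times A^i)$ lists the empirical distributions of state-action pairs.
\item A member of population $i$ who takes action $a$ in state $s$ receives $r^i(s,a,\hat\tau_t)$. We write $\bar r(\tau)\in\R^N$ for the vector of mean rewards, $\bar r^i(\tau)=\sum_{s,a}\tau^i(s,a)r^i(s,a,\tau)$.
\item He then moves to $s'$ with probability $Q^i(s'\mid s,a,\hat\mu_t)$. Given the states and actions, the players move independently.
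\item The number $X^i_t(s,s')$ of members of population $i$ who move from $s$ to $s'$ is announced. So is, at the start of each stage, an independent uniform random variable $\omega_t$. Actions and identities are not announced. The {\em public history} is $h_t=(\hat\mu_0,\omega_0,X_0,\ldots,X_{t-1},\omega_t)$.
\end{itemize}

A {\em decision rule} is a family $\pi=(\pi^i)$ of kernels from $S^i$ to $A^i$. A {\em strategy} is a Borel map $h\mapsto\pi_h$ from public histories to decision rules. Under it, a member of population $i$ in state $s$ draws his action from $\pi^i_h(\cdot\mid s)$, independently of the others. Every player maximizes his expected $\beta$-discounted sum of rewards, and we put
\[
L=1/(1-\beta).
\]
This criterion is also a total payoff. Suppose that after each stage a player dies, unobserved, with probability $1-\beta$ and is at once replaced by a newborn who takes over his state. Then the discounted sum is the expected reward over a life of mean length $L$.

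\begin{definition}
A strategy is an {\em equilibrium} if no player, after any public history and in any private state consistent with it, can gain by any unilateral deviation. Its {\em payoff} is the vector $(1-\beta)\E\sum_t\beta^t\bar r(\hat\tau_t)$.
\end{definition}

These are the perfect public equilibria that are symmetric within populations. They exist, by the fixed point argument of Fink \cite{Fink} applied to symmetric stationary profiles. We fix arbitrary sequences of initial global states and of lifetimes $L=L_n\to\infty$, and write $E_n\subset\R^N$ for the set of equilibrium payoffs.

We turn to the continuum model. Let $z=(\mu,\pi,w)$ consist of a global state, a decision rule and vectors $w^i\in\R^{S^i}$, which represent the relative values of tomorrow's states. Put
\begin{align*}
\tau_z^i(s,a)&=\mu^i(s)\pi^i(a\mid s),\qquad p_z^i(s'\mid s)=\sum_a\pi^i(a\mid s)Q^i(s'\mid s,a,\mu),\\
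U_z^i(s,a)&=r^i(s,a,\tau_z)+\sum_{s'}Q^i(s'\mid s,a,\mu)w^i(s'),
\end{align*}
and $U^i_z(s)=\sum_a\pi^i(a\mid s)U^i_z(s,a)$.

\begin{definition}
A {\em stationary play} is a pair $z=(\mu,\pi,w)$, $z'=(\mu',\pi',w')$ of bounded random elements with the same law such that, almost surely and for every $i$,
\begin{equation}\label{eq:play}
\mu'^{\,i}=\mu^ip^i_z,\qquad \E[U^i_{z'}(s)\mid z]-w^i(s)\ \mbox{ does not depend on }s.
\end{equation}
Its payoff is $\E\bar r(\tau_z)$. Population $i$ {\em optimizes} in the play if, almost surely, every $\pi^i(\cdot\mid s)$ is concentrated on the maximizers of $U^i_z(s,\cdot)$. A {\em stationary mean-field equilibrium} is a stationary play in which all populations optimize.
\end{definition}

When $z$ is constant, (\ref{eq:play}) consists of the invariance of $\mu$ and the Poisson equation, and we get the usual stationary mean-field equilibrium for average rewards. Random $z$ allows for cycles and sunspots, as in \cite{DGMM}. We write $F$ for the set of payoffs of stationary plays and $\Emf$ for the set of payoffs of stationary mean-field equilibria.

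\section{Preliminaries}

We use $|\cdot|$ for Euclidean norms, $e_1,\ldots,e_N$ for the standard basis of $\R^N$, $\osc$ for the maximum of a function minus its minimum, and $D(\cdot\|\cdot)$ for relative entropy. Constants denoted by $C$ or hidden in $O(\cdot)$ do not depend on $n$, $L$, the strategy or the history.

Fix a strategy. For a state $s$ occupied at $h$, let $V^i(s,h)$ be the expected discounted sum, from $h$ on, of a member of population $i$ in state $s$. Let $W^i(h)$ be its average over population $i$, and put $u^i(s,h)=V^i(s,h)-W^i(h)$. For empty states put $V^i=W^i$ and $u^i=0$. With $W_t=W(h_t)$ and $\E_t=\E[\,\cdot\mid h_t]$,
\begin{equation}\label{eq:W}
W_t=\E_t\bar r(\hat\tau_t)+\beta\E_tW_{t+1}.
\end{equation}

Given $h=h_t$, the players move independently, with the kernels
\[
p^i_t(s'\mid s)=\sum_a\pi^i_h(a\mid s)Q^i(s'\mid s,a,\hat\mu_t).
\]
For a bounded function $f$ of $h_{t+1}$, let $f[s\to s']$ be its expectation given $h_t$ and given that a specified player moves from $s$ to $s'$. His population will be clear from the context. This number does not depend on his action, and $\sum_{s'}p^i_t(s'\mid s)f[s\to s']=\E_tf$. If he plays $a$ now and follows the strategy afterwards, he gets
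\begin{equation}\label{eq:G}
G^i_h(s,a)=\hat r^i_h(s,a)+\beta\sum_{s'}Q^i(s'\mid s,a,\hat\mu_t)\,V^i(s',\cdot)[s\to s'],
\end{equation}
where $\hat r^i_h(s,a)$ is his expected immediate reward. A deviator faces a discounted Markov decision process with state $(s,h)$. Hence the strategy is an equilibrium if and only if $\pi^i_h(\cdot\mid s)$ is concentrated on the maximizers of $G^i_h(s,\cdot)$ for all $i$, $h$ and occupied $s$.

\section{Bounds on the limits of equilibrium payoffs}

\subsection{Assumptions}

The following assumptions hold in the rest of the article.
\begin{itemize}
\item[\bf(A1)] Each $r^i(s,a,\tau)$ is Lipschitz in $\tau$.
\item[\bf(A2)] Each $Q^i(s'\mid s,a,\mu)$ is continuous in $\mu$ and at least $q$, for some $q>0$.
\end{itemize}
Let $R$ be a bound on $|r^i|$ for all $i$, and let $\theta=1-q$. By (A1), $\hat r^i_h(s,a)$ is within $O(n^{-1/2})$ of $r^i(s,a,\E_t\hat\tau_t)$.

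In a stationary play $\mu^i(s)\ge q$ almost surely. The essential supremum $O$ of $\osc w^i$ satisfies $O\le 2R+\theta O$, and adding constants to $w^i$ changes nothing. We may therefore restrict $z$ to the compact set $\mathcal Z$ on which all $|w^i(s)|\le 2R/q$. The second condition in (\ref{eq:play}) says that
\begin{equation}\label{eq:test}
\E\,\psi(z)\big(U^i_{z'}(s)-U^i_{z'}(\tilde s)-w^i(s)+w^i(\tilde s)\big)=0
\end{equation}
for all $s,\tilde s$ and all continuous $\psi$. So the laws of stationary plays form a compact convex set, and $F$ and $\Emf$ are compact and convex. They are nonempty, for instance by Theorem \ref{thm:upper}(a) below.

We now define the limit sets. For $\sigma\in\{-1,1\}$ and $\kappa\in[0,\infty]$, let $c^{i,\sigma}_\kappa(z)$ be the least $b\ge0$ for which there is a stochastic matrix $x$ on $S^i$ such that
\begin{equation}\label{eq:entropy}
\sum_s\mu^i(s)\,D\big(x(\cdot\mid s)\,\|\,p^i_z(\cdot\mid s)\big)\le\kappa
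\end{equation}
and every $\pi^i(\cdot\mid s)$ is concentrated on the maximizers of
\begin{equation}\label{eq:tilt}
a\mapsto U^i_z(s,a)-\sigma b\sum_{s'}Q^i(s'\mid s,a,\mu)\frac{x(s'\mid s)}{p^i_z(s'\mid s)}.
\end{equation}
If there is no such $b$, the value is $\infty$. One can think of $b$ as the expected size of a collective fine ($\sigma=1$) or prize ($\sigma=-1$), triggered when the moves of the population look as if they were drawn from $x$. Both conditions are closed in $(z,b,x)$, so $c^{i,\sigma}_\kappa$ is lower semicontinuous. Put
\begin{align*}
k^{i,\sigma}(\kappa)&=\max_{\text{stationary plays}}\E\big[\sigma\bar r^i(\tau_z)-c^{i,\sigma}_\kappa(z)\big],\\
K_\kappa&=\{v\in F:\ \sigma v^i\le k^{i,\sigma}(\kappa)\mbox{ for all }i,\sigma\}.
\end{align*}
The sets $K_\kappa$ are compact and convex, contain $\Emf$ and increase with $\kappa$.

For $\kappa=0$, condition (\ref{eq:entropy}) forces $x=p^i_z$ in a stationary play. So $\E c_0^{i,\sigma}(z)$ is $0$ if population $i$ optimizes and $\infty$ otherwise. Hence
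\[
K_0=F\cap\prod_i[m_i,M_i],
\]
where $m_i$ and $M_i$ are the least and the greatest payoff of population $i$ over the stationary plays in which it optimizes. For $N=1$ we get $K_0=\Emf$.

\subsection{Main results}

\begin{theorem}\label{thm:upper}
Assume (A1--A2). Let $v_n\in E_n$ and let $v$ be a limit point of $(v_n)$.
\begin{itemize}
\item[(a)] If $L_n/n\to0$, then $v\in\Emf$.
\item[(b)] If $(\log L_n)/n\to\kappa\in[0,\infty]$, then $v\in K_\kappa$.
\end{itemize}
\end{theorem}

The proof uses three lemmas, valid for every strategy. In the first one, oscillations are taken over the occupied states of a fixed population $i$.

\begin{lemma}\label{lem:osc}
Let $f(s,h_{t+1})$ be bounded, with $\osc f(\cdot,h_{t+1})\le H$ for all $h_{t+1}$. Then $s\mapsto\sum_{s'}p_t^i(s'\mid s)f(s',\cdot)[s\to s']$ has oscillation at most $\theta H$. Consequently $\osc V^i(\cdot,h)\le2R/q$ and $|u^i|\le 2R/q$.
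\end{lemma}

{\em Proof}: Take two members of the population, with next states $s_1',s_2'$. The difference to be estimated is $\E_t[f(s'_1,h_{t+1})-f(s_2',h_{t+1})]$, and $s_1'=s_2'$ with probability at least $q$. For $f=V^i$ and $H=\sup_h\osc V^i(\cdot,h)<\infty$ we get $H\le2R+\theta H$. $\Box$

\medskip
The second lemma bounds the influence of one player. Estimates of this kind are standard; see \cite{FLP,AS,SW2}.

\begin{lemma}\label{lem:infl}
Fix $h_t$, a population $i$ and a bounded function $f$ of $h_{t+1}$.
\begin{itemize}
\item[(a)] $n\sum_{s,s'}\hat\mu^i_t(s)p^i_t(s'\mid s)\big(f[s\to s']-\E_tf\big)^2\le\Var_tf$.
\item[(b)] If $0\le f\le H$ and $b=\E_tf>0$, there is a stochastic matrix $x$ such that $f[s\to s']=b\,x(s'\mid s)/p^i_t(s'\mid s)$ for occupied $s$, and
\[
n\sum_s\hat\mu^i_t(s)D\big(x(\cdot\mid s)\|p^i_t(\cdot\mid s)\big)\le\log(H/b).
\]
\end{itemize}
\end{lemma}

{\em Proof}: Centred functions of the moves of different players are orthogonal, so (a) is Bessel's inequality. For (b), consider the probability with density $f/b$. Its relative entropy is at most $\log(H/b)$. Under it the move of a player in $s$ has the law $x(s'\mid s)=p_t^i(s'\mid s)f[s\to s']/b$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals, which gives the inequality. Rows of empty states are arbitrary. $\Box$

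\medskip
To a history $h_t$ we attach the point $z_t=(\hat\mu_t,\pi_{h_t},w_t)\in\mathcal Z$, where $w^i_t(s)=\E_tu^i(s,h_{t+1})$. We call $h_t$ {\em regular} if $\hat\mu^i_t(s)\ge q/2$ for all $i,s$.

\begin{lemma}\label{lem:limit}
Uniformly over regular histories, as $n\to\infty$,
\begin{equation}\label{eq:Gapprox}
G^i_{h_t}(s,a)=U^i_{z_t}(s,a)+\beta\sum_{s'}Q^i(s'\mid s,a,\hat\mu_t)W^i_{t+1}[s\to s']+o(1).
\end{equation}
For each $n$ take a strategy and a possibly random starting history, from which time is counted. Draw $t$ independently with nonincreasing probabilities $\gamma_t$, where $\gamma_0\to0$ as $n\to\infty$. Then $h_t$ is regular with probability tending to one, and every limit in law of $(z_t,z_{t+1})$ is a stationary play.
\end{lemma}

{\em Proof}: At regular histories Lemma \ref{lem:infl}(a) gives $u^i(s',\cdot)[s\to s']=w^i_t(s')+O(n^{-1/2})$. With (\ref{eq:G}) and $\beta\to1$ this proves (\ref{eq:Gapprox}).

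At every history $\E_t|\hat\mu^i_{t+1}-\hat\mu^i_tp^i_t|^2\le C/n$. This gives the first condition in (\ref{eq:play}), and shows that $h_{t+1}$ is regular with conditional probability $1-O(1/n)$. The laws of $z_t$ and $z_{t+1}$ differ by at most $\gamma_0$ in total variation.

Averaging (\ref{eq:Gapprox}) over $a$ gives $V^i(s,h_t)=U^i_{z_t}(s)+\beta\E_tW^i_{t+1}+o(1)$ at regular histories. Using this at $t+1$ for two states, we get, uniformly in $h_t$,
\[
\E_t\big[U^i_{z_{t+1}}(s)-U^i_{z_{t+1}}(\tilde s)\big]=w^i_t(s)-w^i_t(\tilde s)+o(1).
\]
So (\ref{eq:test}) holds in the limit. $\Box$

\medskip
{\em Proof of Theorem \ref{thm:upper}}: We scale the rewards so that $R=1$, and pass to subsequences freely. Take equilibria with payoffs $v_n\to v$. Lemma \ref{lem:limit}, applied from the initial history with $\gamma_t=(1-\beta)\beta^t$, gives a stationary play with payoff $v$. Thus $v\in F$.

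(a) We adapt the variance argument of \cite{SW1}. We have $|W_t^i|\le L$ and, by (\ref{eq:W}), $|\E_tW^i_{t+1}-W^i_t|\le2$. Therefore $\Var_tW^i_{t+1}\le\E_t(W^i_{t+1})^2-(W^i_t)^2+4L$. Summation by parts gives
\[
\sum_t\gamma_t\E\Var_tW^i_{t+1}\le\gamma_0L^2+4L=5L=o(n).
\]
By Lemma \ref{lem:infl}(a), $W^i_{t+1}[s\to s']-\E_tW^i_{t+1}\to0$ in probability. By (\ref{eq:Gapprox}) and the equilibrium condition, $\max_aU^i_{z_t}(s,a)-U^i_{z_t}(s)\to0$ in probability. So all populations optimize in the limit play.

(b) Fix $i$ and $\sigma$. Let $W^*=\sup_h\sigma W^i(h)$ and $\lambda_n=W^*/L$, so that $\sigma v^i_n\le\lambda_n$ and $|\lambda_n|\le1$. Count time from a history with $\sigma W^i(h)>W^*-1$. The slack $Z_t=W^*-\sigma W^i_t$ satisfies $0\le Z_t\le2L$, $Z_0\le1$ and, by (\ref{eq:W}),
\[
\beta\E_tZ_{t+1}=Z_t+\sigma\E_t\bar r^i(\hat\tau_t)-\lambda_n .
\]
In particular $\beta^t\E Z_t\le1+2t$. With $H=n^{1/4}$ and $T=\lfloor n^{1/8}\rfloor$ this gives
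\begin{equation}\label{eq:rare}
\sum_{t<T}\beta^t\PP(Z_t>H)\le T^2/H\le1.
\end{equation}
We split the slack into a small part and a rare part:
\[
Y_t=\min(Z_t,H),\qquad f_{t+1}=\beta(Z_{t+1}-Y_{t+1})+1/n.
\]
Put $b_t=\one\{Z_t\le H\}\E_tf_{t+1}$. Considering the cases $Z_t\le H$ and $Z_t>H$ separately, we obtain
\[
\beta\E_tY_{t+1}-Y_t+b_t\le\sigma\E_t\bar r^i(\hat\tau_t)-\lambda_n+1/n+2\cdot\one\{Z_t>H\}.
\]
Let $\gamma_t$ be proportional to $\beta^t$ for $t<T$ and zero afterwards. Then $\gamma_0\to0$. Summing with these weights and using (\ref{eq:rare}),
\begin{equation}\label{eq:score}
\sum_t\gamma_t\E\big[\sigma\bar r^i(\hat\tau_t)-b_t\big]\ge\lambda_n-1/n-3\gamma_0 .
\end{equation}

Let $x_t$ be the matrix given by Lemma \ref{lem:infl}(b) for $f_{t+1}$. It satisfies (\ref{eq:entropy}) at $z_t$ with the bound $n^{-1}\log(n(2L+1))$, which tends to $\kappa$. Up to a constant, $\beta W^i_{t+1}$ equals $-\sigma\beta Y_{t+1}-\sigma f_{t+1}$. At regular histories $Y_{t+1}[s\to s']=\E_tY_{t+1}+O(Hn^{-1/2})$, by Lemma \ref{lem:infl}(a). Hence, if $h_t$ is regular and $Z_t\le H$, formula (\ref{eq:Gapprox}) shows that $G^i_{h_t}(s,\cdot)$ equals the function (\ref{eq:tilt}) at $(z_t,b_t,x_t)$, up to a constant and $o(1)$. When $t$ is drawn according to $\gamma$, this event has probability tending to one, by (\ref{eq:rare}) and Lemma \ref{lem:limit}.

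By (\ref{eq:score}) the mean of $b_t\ge0$ is bounded. So $(z_t,z_{t+1},b_t,x_t)$ has a limit in law $(z,z',b,x)$, and $(z,z')$ is a stationary play. Almost surely $(z,b,x)$ satisfies (\ref{eq:entropy}) and the maximality condition for (\ref{eq:tilt}). Thus $b\ge c^{i,\sigma}_\kappa(z)$. Fatou's lemma and (\ref{eq:score}) give $\sigma v^i\le\E[\sigma\bar r^i(\tau_z)-b]\le k^{i,\sigma}(\kappa)$. $\Box$

\begin{remark}
In \cite{W} a player observes only his own state and the global state. Theorem \ref{thm:upper} covers that case, with or without the lottery. Indeed, if the others use only the history of global states, the remaining information is useless to a deviator, so their equilibrium is also one in our sense. In particular the theorem applies to symmetric Markov perfect equilibria.
\end{remark}

\section{The limit of the set of equilibrium payoffs}

\subsection{Assumptions}

For the converse we add one assumption.
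\begin{itemize}
\item[\bf(A3)] The kernels $Q^i$ do not depend on $\mu$. For all $i$ and $s$, the vectors $Q^i(\cdot\mid s,a)$, $a\in A^i$, are linearly independent.
\end{itemize}
So the players interact through their rewards. The rank condition says that the matrix $Q^i_s=(Q^i(s'\mid s,a))_{a,s'}$ has a right inverse.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume (A1--A3), $L_n/n\to\infty$ and $(\log L_n)/n\to\kappa\in[0,\infty]$. Then every compact subset of the interior of $K_\kappa$ is contained in $E_n$ for all large $n$. If $K_\kappa$ has nonempty interior, or if $N=1$, then $E_n\to K_\kappa$ in the Hausdorff metric.
\end{theorem}

The construction uses promised payoffs \cite{APS} and transfers along tangent hyperplanes \cite{FLM,FL}. It also uses tests based on rare events \cite{Mirrlees,AMP}. That nearly Gaussian signals support transfers but not collective punishment is known from games with frequent actions \cite{Sannikov,SS}. The new difficulty is that the incentives must be exact in every private state, while only population averages can be promised. We resolve it by a fixed point argument, and start with two lemmas.

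\begin{lemma}\label{lem:tests}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for large $n$. Fix a global state, a decision rule and a population $j$. To each $g:S^j\times S^j\to\R$ one can assign, continuously in $g$, a function $\phi_g$ of the counts $X^j$ such that
\[
0\le\phi_g\le C_\varepsilon\sqrt n\,|g|,\qquad\E\phi_g\le\varepsilon\sqrt n\,|g|,
\]
and $\phi_g[s\to s']-g(s,s')$ does not depend on $s'$, for each occupied $s$.
\end{lemma}

{\em Proof}: It is enough to treat $g=\pm\one_{\{(s,s')\}}$ with $s$ occupied. The general case follows by taking the combination whose coefficients are the positive and negative parts of $g$, and decreasing $\varepsilon$.

The count $X=X^j(s,s')$ is binomial with parameters $m\le n$ and $p\in[q,1-q]$. Let $\nu^2=mp(1-p)$. Players in states other than $s$ do not affect $X$. For a function $f$ of $X$ and $s''\ne s'$, symmetry gives
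\[
f[s\to s']-f[s\to s'']=\Cov(f,X)/\nu^2 .
\]
Take $f=\one\{\pm(X-mp)\ge\nu/\varepsilon\}$. Then $\pm\Cov(f,X)\ge(\nu/\varepsilon)\E f$. By the Berry--Esseen theorem, $\E f$ is bounded below by a positive constant depending on $\varepsilon$, once $m>m_0(\varepsilon)$. For such $m$ take $\phi_g=\nu^2f/|\Cov(f,X)|$. Its mean is at most $\varepsilon\nu$ and its maximum is at most $\varepsilon\nu/\E f$. For $m\le m_0$ take $X$ or $m-X$, which are at most $m_0\le\varepsilon\sqrt n$. $\Box$

\begin{lemma}\label{lem:cost}
Under (A3), for $\kappa\in(0,\infty]$ the function $c^{i,\sigma}_\kappa$ is bounded on $\mathcal Z$, and $k^{i,\sigma}(\kappa')\to k^{i,\sigma}(\kappa)$ as $\kappa'\uparrow\kappa$.
\end{lemma}

{\em Proof}: By (A3) there is $g$ with $|g|\le C$ such that $U^i_z(s,\cdot)+Q^i_sg(s,\cdot)$ is constant and $\sum_{s'}p^i_z(s'\mid s)g(s,s')=0$, for every $s$. For $b\ge C$ let $x(s'\mid s)=p^i_z(s'\mid s)(1-\sigma g(s,s')/b)$. Then (\ref{eq:tilt}) is constant. Since relative entropy is at most the $\chi^2$-divergence, the left side of (\ref{eq:entropy}) is at most $C^2/b^2$. This proves boundedness.

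For $\alpha\in(0,1)$ replace $(b,x)$ by $(b/\alpha,\ p^i_z+\alpha(x-p^i_z))$. This changes (\ref{eq:tilt}) by a constant and, by convexity, multiplies the left side of (\ref{eq:entropy}) by at most $\alpha$. So $c^{i,\sigma}_{\alpha\kappa}\le c^{i,\sigma}_\kappa/\alpha$, which gives the limit for finite $\kappa$. For $\kappa\ge\log(1/q)$ condition (\ref{eq:entropy}) always holds, which settles $\kappa=\infty$. $\Box$

\medskip
{\em Proof of Theorem \ref{thm:main}}: Suppose that the closed ball with centre $v$ and radius $5\rho>0$ lies in $K_\kappa$. We show that, for large $n$, $v+\xi\in E_n$ whenever $|\xi|\le\rho$. The first assertion then follows by compactness. The second follows from the first and Theorem \ref{thm:upper}(b), because a compact convex set with nonempty interior is the closure of its interior. If $N=1$ and the interior is empty, $K_\kappa$ is a point, and it suffices to recall that $E_n\neq\emptyset$.

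If $\kappa>0$, use Lemma \ref{lem:cost} to fix $0<\kappa'<\kappa''<\kappa$ such that $k^{i,\sigma}(\kappa')\ge k^{i,\sigma}(\kappa)-\rho$ for all $i,\sigma$. If $\kappa=0$, put $\kappa'=\kappa''=0$. Let $T=\lceil\sqrt n\,\rceil$. In both cases
\begin{equation}\label{eq:small}
T\big(\sqrt n+e^{\kappa''n}\big)/L\to0 .
\end{equation}

\smallskip
{\em Step 1. Modes.} To each $\xi$ in the annulus $\rho/2\le|\xi|\le\rho$ we attach a {\em mode}, which consists of a stationary play and the following data.
\begin{itemize}
\item If $\xi/|\xi|=\sigma e_i$, take a play attaining $k^{i,\sigma}(\kappa')$ and call population $i$ {\em distinguished}. Put $b(z)=c^{i,\sigma}_{\kappa'}(z)$. It is bounded if $\kappa>0$, and vanishes almost surely if $\kappa=0$. Put $\zeta=\E[\bar r(\tau_z)-\sigma b(z)e_i]-v$. For $j\ne i$ put $l(j)=i$.
\item Otherwise take a play with payoff $v+\zeta$, where $\zeta=5\rho\,\xi/|\xi|$. No population is distinguished, and all terms below that refer to the distinguished population are omitted. Since $\xi$ has two nonzero coordinates, for each $j$ we can choose $l(j)\ne j$ with $\xi^{l(j)}\ne0$.
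\end{itemize}
In both cases $\xi\cdot\zeta\ge4\rho|\xi|$. So there is $\eta>0$ such that all $y$ with $|y-\xi|\le2\eta$ satisfy
\begin{equation}\label{eq:mode}
y\cdot\zeta\ge3\rho|y|,\qquad|y^{l(j)}|\ge\eta,\qquad\sigma y^i\ge\eta .
\end{equation}
For such $y$ and each undistinguished $j$ define
\[
\tilde e_j(y)=e_j-\frac{y^j}{y^{l(j)}}\,e_{l(j)},\qquad\mbox{so that }\ y\cdot\tilde e_j(y)=0 .
\]
Extend $\tilde e_j$ to $\R^N$ by composing it with the projection onto this ball. It is bounded and continuous, and its $j$-th coordinate is $1$.

Keep finitely many modes whose open balls of radius $\eta$ cover the annulus. A partition of unity gives a probability vector $\chi(\xi)$ on these modes, continuous on $\{|\xi|\le\rho\}$, which for $\xi$ in the annulus charges only modes whose $\eta$-ball contains $\xi$. None of this depends on $n$.

\smallskip
{\em Step 2. Finite plans.} For each mode there is a process $z_t=(\mu_t,\pi_t,w_t)$, $0\le t<T$, with finitely many paths and the following properties. Consecutive terms satisfy (\ref{eq:play}), with conditioning on the whole past. The numbers $b_t=b(z_t)$ are bounded independently of $n$, and vanish if $\kappa=0$. Finally, with $\tau_t=\tau_{z_t}$,
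\begin{equation}\label{eq:plan}
\E\sum_{t<T}\big(\bar r(\tau_t)-\sigma b_te_i\big)=T(v+\zeta).
\end{equation}
Indeed, the stationary Markov chain whose consecutive terms have the law of $(z,z')$ has all these properties except finiteness. The mean of a bounded random vector is a finite convex combination of its values on any set of full measure. So we can replace the law of $z_0$, and then successively the law of $z_{t+1}$ at each of the finitely many nodes reached, by a law with finite support. We choose it inside the full-measure set from which the chain has the almost sure properties above. We also preserve the means of all $U^j(s)$ and of the expected remaining part of the sum (\ref{eq:plan}).

Write $p_t=p_{z_t}$. At each node fix a matrix $x_t$ which, together with $b_t$, satisfies the definition of $c^{i,\sigma}_{\kappa'}(z_t)$.

\smallskip
{\em Step 3. A family of strategies.} Time is divided into blocks of $T$ stages, and $t$ now denotes the stage within a block. Each block starts with a vector $\xi$, $|\xi|\le\rho$, which stands for the promise that $W$ has expectation $L(v+\xi)$. The lottery draws a mode according to $\chi(\xi)$, and then draws $z_0,z_1,\ldots$ stage by stage, independently of the players' moves. At stage $t$ everybody uses $\pi_t$. It remains to define the vector $\xi'$ of the next block.

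From now on, a history records the modes and the points $z_t$ drawn, in place of the variables $\omega$. We allow every mode in every block, even if its probability is zero. The set of histories is then a fixed countable set.

By (A3), given the path of $z$ the players move independently within a block. By (A2), each $p^j_k$ contracts total variation by the factor $\theta$. Hence, for $t\le k<T$,
\begin{equation}\label{eq:track}
\E_t|\hat\mu_k-\mu_k|+\E_t|\hat\tau_k-\tau_k|\le C\big(\theta^{k-t}|\hat\mu_t-\mu_t|+n^{-1/2}\big).
\end{equation}
Put
\[
\delta_t=n^{-1/2}+|\hat\mu_t-\mu_t|+\theta^{T-t},\qquad B_t=b_t+\varepsilon_0\sqrt n\,\delta_t,
\]
where $\varepsilon_0\in(0,1]$, and let
\[
\Gamma=\E\sum_{t<T}\big(\beta^t\bar r(\hat\tau_t)-\sigma B_te_i\big).
\]
The expectation is taken given the mode and the global state at the start of the block. By (\ref{eq:track}), $\sum_{t<T}\E\delta_t\le C$. With (\ref{eq:plan}) and (A1) this gives $|\Gamma/T-v-\zeta|\le C\varepsilon_0+o(1)$. We fix $\varepsilon_0$ so small that, for large $n$,
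\begin{equation}\label{eq:Gamma}
|\Gamma/T-v-\zeta|\le\rho/2 .
\end{equation}

The strategies depend on a parameter $d$, which assigns to each history $h$ and population $j$ a matrix $d^j(h):S^j\times S^j\to\R$. Let $\mathcal D$ be the set of $d$ such that
\[
|d^j(h)|\le C_1\ \mbox{ for undistinguished }j,\qquad|d^i(h)|\le C_1\delta_t\ \mbox{ for distinguished }i.
\]
It is convex, and compact in the product topology. The constant $C_1$ is chosen in Step 6. Constants denoted by $C$ or $O(\cdot)$ do not depend on it; those denoted by $C'$ may.

Apply Lemma \ref{lem:tests} with $\varepsilon=\varepsilon_0/C_1$. At a history $h$ of stage $t$, for undistinguished $j$, let $\varphi^j_t=\phi_{d^j(h)}-\E_t\phi_{d^j(h)}$. For the distinguished population let
\[
\ell_t=\prod_{s,s'}\Big(\frac{x_t(s'\mid s)}{p^i_t(s'\mid s)}\Big)^{X^i_t(s,s')},\qquad\Lambda_t=b_t\min\big(\ell_t,e^{\kappa''n}\big),
\]
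\[
Z_t=\Lambda_t+\phi_{d^i(h)}+\big(B_t-\E_t\Lambda_t-\E_t\phi_{d^i(h)}\big).
\]
As $\E_t\ell_t=1$, the last bracket is nonnegative. Thus $Z_t\ge0$ and $\E_tZ_t=B_t$. Starting from $\xi_0=\xi$, define
\begin{equation}\label{eq:update}
y_t=\sum_{j\text{ undistinguished}}\varphi^j_t\,\tilde e_j(\xi_t)-\sigma Z_te_i,\qquad\xi_{t+1}=\xi_t+y_t/L,
\end{equation}
and define $\xi'$ by
\begin{equation}\label{eq:next}
\beta^T(v+\xi')=v+\xi_T-\Gamma/L .
\end{equation}
If $|\xi'|>\rho$, we project $\xi'$ onto the ball of radius $\rho$.

\smallskip
{\em Step 4. Promises are kept.} We show that for large $n$, for all $d\in\mathcal D$ and all realizations of the counts, the projection is not needed if the mode has positive probability under $\chi(\xi)$.

Both $Z_t$ and $|y_t|$ are at most $C'(\sqrt n+e^{\kappa''n})$. By (\ref{eq:small}), all $\xi_t$ and $\xi'$ are within $o(1)$ of $\xi$, uniformly. This settles the case $|\xi|<\rho/2$. If $|\xi|\ge\rho/2$, all $\xi_t$ stay in the $2\eta$-ball of the mode. Then $\xi_t\cdot y_t\le-\eta Z_t$. Also $|y_t|^2\le C'n+2Z_t^2$ and $Z_t\le\eta L$. Therefore
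\[
|\xi_{t+1}|^2\le|\xi_t|^2+C'n/L^2 .
\]
Since $n/L\to0$, we get $|\xi_T|\le\rho+o(T/L)$. Next, $L(1-\beta^T)=T(1+o(1))$. So (\ref{eq:Gamma}) and (\ref{eq:next}) give $\beta^T\xi'=\xi_T-(T/L)\tilde\zeta$ with $|\tilde\zeta-\zeta|\le\rho$. By (\ref{eq:mode}), $\xi_T\cdot\tilde\zeta\ge2\rho|\xi_T|$. As $|\xi_T|\ge\rho/4$, it follows that
\[
\beta^T|\xi'|\le|\xi_T|-2\rho T/L+O(T^2/L^2)\le\rho(1-T/L)\le\rho\beta^T,
\]
as claimed.

Since $\E_ty_t=-\sigma B_te_i$, equations (\ref{eq:update}) and (\ref{eq:next}) now give, at the start of any block,
\[
L(v+\xi)=\E\Big[\sum_{t<T}\beta^t\bar r(\hat\tau_t)+\beta^TL(v+\xi')\Big].
\]
The promises are bounded, so we can iterate. Hence for every $d\in\mathcal D$ the expectation of $W$ at the start of a block, taken before the lottery, equals $L(v+\xi)$. In particular the strategy started from $\xi$ has payoff $v+\xi$.

\smallskip
{\em Step 5. Incentives.} Fix a history $h$ of stage $t$ and a member of population $j$ in state $s$. Let $s_k,a_k$ be his later states and actions under the strategy, and let $h_T$ be the first history of the next block. Let $J(s')$ be the expectation, given $h$ and his move $s\to s'$, of
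\begin{equation}\label{eq:J}
\sum_{k=t+1}^{T-1}\beta^kr^j(s_k,a_k,\hat\tau_k)-\sigma\one\{j=i\}\sum_{k=t+1}^{T-1}B_k+\beta^Tu^j(s_T,h_T),
\end{equation}
and put
\[
Y^j_h(s,a)=\beta^t\hat r^j_h(s,a)+\sum_{s'}Q^j(s'\mid s,a)J(s').
\]

Suppose first that the current mode has positive probability. Write $V^j=W^j+u^j$ at $h_T$ and use Step 4. By (\ref{eq:next}), $\beta^TL(v+\xi')$ equals $\sum_{k=t}^{T-1}y_k$ plus a function of $h$. For $k>t$, the expectation of $y_k$ given $h_k$ and all earlier moves is $-\sigma B_ke_i$. The $j$-th coordinate of $y_t$ is $\varphi^j_t$, or $-\sigma Z_t$ if $j=i$, plus a function of $h$ and of the counts of other populations. Our player does not affect those counts. So, up to terms that do not depend on the action,
\begin{equation}\label{eq:exact}
\beta^tG^j_h(s,\cdot)=
\begin{cases}
Y^j_h(s,\cdot)+Q^j_s\,d^j(h)(s,\cdot),&j\mbox{ undistinguished},\\[2pt]
Y^i_h(s,\cdot)-\sigma Q^i_s\big(\Lambda_t[s\to\cdot]+d^i(h)(s,\cdot)\big),&j=i.
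\end{cases}
\end{equation}

We next claim that at every history, and for all $d\in\mathcal D$,
\begin{align}
\Big|\Lambda_t[s\to s']-b_t\frac{x_t(s'\mid s)}{p^i_t(s'\mid s)}\Big|&\le C\delta_t,\label{eq:est1}\\
\osc\big(Y^j_h(s,\cdot)-U^j_{z_t}(s,\cdot)\big)&\le C\delta_t.\label{eq:est2}
\end{align}

If $\kappa=0$, then $b_t=0$ and (\ref{eq:est1}) is trivial. Otherwise let $\tilde\PP$ have density $\ell_t$ given $h$. Under it the members of population $i$ move independently with the kernel $x_t$. Since $\ell_t[s\to s']=x_t(s'\mid s)/p^i_t(s'\mid s)$, the left side of (\ref{eq:est1}) is at most $(b_t/q)\tilde\PP(\ell_t>e^{\kappa''n})$. Under $\tilde\PP$ the variable $n^{-1}\log\ell_t$ has variance $O(1/n)$ and, by (\ref{eq:entropy}), mean at most $\kappa'+C|\hat\mu_t-\mu_t|$. Markov's inequality for $(n^{-1}\log\ell_t-\kappa')^+$ gives (\ref{eq:est1}).

For (\ref{eq:est2}), note that $1-\beta^T\le T/L=O(n^{-1/2})$. Hence $\beta^t\hat r^j_h(s,a)=r^j(s,a,\tau_t)+O(\delta_t)$, and it suffices to prove that
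\begin{equation}\label{eq:Jw}
J(s')-J(s'')=w^j_t(s')-w^j_t(s'')+O(\delta_t).
\end{equation}

Consider the last term of (\ref{eq:J}). The expectation of $u^j(s_T,h_T)$ given $h_k$ and $s_k$, as a function of $s_k$, has average zero over the population. By repeated use of Lemma \ref{lem:osc}, its oscillation is at most $C\theta^{T-k}$. Taking $k=t+1$ shows that this term contributes $O(\theta^{T-t})$.

For the other two terms we use a coupling within the block. Keep the path of $z$ and the paths of all other players. Run two copies $(s_k)$ and $(\tilde s_k)$ of our player from $s_{t+1}=s'$ and $\tilde s_{t+1}=s''$, independently until they meet and together afterwards. Given the paths kept, the copies differ at stage $k$ with probability at most $\theta^{k-t-1}$. When they agree, the terms of index $k$ cancel. When they differ, the two values of $B_k$ differ by $O(\sqrt n/n)$. So the second sum contributes $O(n^{-1/2})$.

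In the first sum replace $\beta^kr^j(\cdot,\cdot,\hat\tau_k)$ by $r^j(\cdot,\cdot,\tau_k)$ for both copies. Our player affects $\hat\tau_k$ by $O(1/n)$. So, by (A1) and (\ref{eq:track}), the expected difference changes by at most $\sum_k\theta^{k-t-1}C\delta_t=O(\delta_t)$. Now put $I_k=\E[w^j_k(s_{k+1})-w^j_k(\tilde s_{k+1})]$. Given $z_0,\ldots,z_k$, the point $z_{k+1}$ is independent of $(s_{k+1},\tilde s_{k+1})$. So (\ref{eq:play}) gives, for $t\le k\le T-2$,
\[
I_k=\E\big[r^j(s_{k+1},a_{k+1},\tau_{k+1})-r^j(\tilde s_{k+1},\tilde a_{k+1},\tau_{k+1})\big]+I_{k+1}.
\]
The modified first sum therefore contributes $I_t-I_{T-1}=w^j_t(s')-w^j_t(s'')+O(\theta^{T-t})$. This proves (\ref{eq:Jw}).

\smallskip
{\em Step 6. The choice of $d$.} Given $d\in\mathcal D$, define $\hat d$ by requiring that, for occupied $s$ and up to terms that do not depend on the action,
\begin{align*}
Q^j_s\,\hat d^j(h)(s,\cdot)&=-Y^j_h(s,\cdot)\qquad\mbox{for undistinguished }j,\\
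Q^i_s\,\hat d^i(h)(s,\cdot)&=\sigma\big(Y^i_h(s,\cdot)-U^i_{z_t}(s,\cdot)\big)-Q^i_s\Big(\Lambda_t[s\to\cdot]-b_t\frac{x_t(\cdot\mid s)}{p^i_t(\cdot\mid s)}\Big).
\end{align*}
Precisely, subtract from each right side its value at a fixed action and apply a fixed right inverse of $Q^j_s$ or $Q^i_s$. Rows of empty states are zero. By (\ref{eq:est1}) and (\ref{eq:est2}), $|\hat d^j(h)|\le C$ and $|\hat d^i(h)|\le C\delta_t$, with $C$ independent of $C_1$. We take $C_1$ equal to this constant, so that $\hat d\in\mathcal D$.

The map $d\mapsto\hat d$ is continuous. Indeed, at a given history $\xi$ is a continuous function of finitely many coordinates of $d$, and $d$ affects the law of play only through the probabilities $\chi(\xi)$. By discounting, each $u^j(s,h)$ is then a uniform limit of continuous functions of $d$.

By the Schauder--Tychonoff theorem there is $d$ with $\hat d=d$. We implement the corresponding strategy with the variables $\omega$ so that modes of probability zero are never drawn. Then (\ref{eq:exact}) holds after every public history. It shows that members of undistinguished populations are indifferent between all actions. For the distinguished population, $\beta^tG^i_h(s,\cdot)$ equals the function (\ref{eq:tilt}) at $(z_t,b_t,x_t)$ up to a constant, and $\pi^i_t(\cdot\mid s)$ is concentrated on its maximizers. So the strategy is an equilibrium, and by Step 4 its payoff is $v+\xi$. $\Box$

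\medskip
The next result shows that the interior condition is generic. Since $K_0\subset K_\kappa$, it suffices to treat $\kappa=0$.

\begin{theorem}\label{thm:generic}
Let $N\ge2$ and fix kernels satisfying (A2--A3). In the space of rewards satisfying (A1), with the uniform norm, there is an open dense set on which $K_0$ has nonempty interior.
\end{theorem}

{\em Proof}: Let $P^i$ be the set of $\nu\in\Delta(S^i\times A^i)$ whose marginal on $S^i$ equals $\sum_{s,a}\nu(s,a)Q^i(\cdot\mid s,a)$. It is a polytope with more than one point. Every $\tau\in\prod_iP^i$ defines a constant stationary play $z$, with $w$ given by the Poisson equation. Writing $r^i(\tau)=r^i(\cdot,\cdot,\tau)$, we have for $\nu\in P^i$
\[
\langle r^i(\tau),\nu-\tau^i\rangle=\sum_{s,a}\nu(s,a)\big(U^i_z(s,a)-U^i_z(s)\big).
\]
All states have positive mass under every $\nu$. So population $i$ optimizes if and only if $\tau^i$ maximizes $\langle r^i(\tau),\cdot\rangle$ on $P^i$. By Kakutani's theorem there is $\tau_*$ at which this holds for all $i$. Let $v_*=\bar r(\tau_*)$.

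Fix a small $\eta>0$. Let $\Psi(\tau)$ be obtained by moving $\tau$ towards $\tau_*$ by the distance $\min(\eta,|\tau-\tau_*|)$. With indices taken modulo $N$, put
\begin{align*}
r^i_\eta(s,a,\tau)={}&r^i(s,a,\Psi(\tau))-\eta\big(\tau^i(s,a)-\tau^i_*(s,a)\big)\\
&+\eta\min\big(1,\ \eta^{-2}|\tau^{i+1}-\tau_*^{i+1}|\big).
\end{align*}
These rewards are Lipschitz and within $O(\eta)$ of $r$. It suffices to show that, for small $\eta$, the set $K_0$ has nonempty interior for all rewards $\tilde r$ within $\eta^6$ of $r_\eta$.

Choose $\nu^j\in P^j$ at distance $\eta^2$ from $\tau^j_*$. Consider the $2^N$ constant plays with $\tau^j\in\{\tau^j_*,\nu^j\}$ for all $j$. Their payoffs under $\tilde r$ are within $O(\eta^2)$ of the $2^N$ vertices of the cube $v_*+[0,\eta]^N$.

Fix $i$, and fix $\tau^j\in\{\tau^j_*,\nu^j\}$ for $j\ne i$. By Kakutani's theorem some $\tau^i$ maximizes $\langle\tilde r^i(\tau),\cdot\rangle$ over the points of $P^i$ within $\eta^2$ of $\tau^i_*$. Since $\Psi(\tau)=\tau_*$,
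\[
0\le\langle\tilde r^i(\tau),\tau^i-\tau^i_*\rangle\le-\eta|\tau^i-\tau^i_*|^2+2\eta^6 .
\]
So $|\tau^i-\tau^i_*|<\eta^2$. The distance constraint is thus inactive, and population $i$ optimizes. As $i+1\ne i$, the two choices of $\tau^{i+1}$ give $m_i\le v^i_*+O(\eta^2)$ and $M_i\ge v^i_*+\eta-O(\eta^2)$. For small $\eta$ the centre of the cube is therefore interior both to $F$ and to $\prod_i[m_i,M_i]$. $\Box$

\begin{example}\label{ex}
{\rm Let $S^i=A^i=\{0,1\}$. Action $a$ leads to state $1$ with probability $p_a$, where $0<p_0<p_1<1$. A player in state $1$ contributes to a public good:
\[
r^i(s,a,\tau)=-\alpha s+\frac\gamma N\sum_j\mu^j(1),\qquad0<\alpha<\gamma,
\]
where $\mu^j$ is the marginal of $\tau^j$ on $S^j$. All $Nn$ players are alike, and the division into populations only determines which statistics are published and who shares a strategy.

If population $i$ optimizes, then $U^i_z(1)-U^i_z(0)=-\alpha$. So $w^i(1)-w^i(0)=-\alpha$, and its members choose action $0$. Mean-field equilibrium behaviour is thus unique, and gives everybody $m=(\gamma-\alpha)p_0$. The set $F$ is the image of $[p_0,p_1]^N$ under the invertible linear map $y\mapsto(-\alpha y^i+\frac\gamma N\sum_jy^j)_i$. Moreover,
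\[
m_i=m,\qquad M_i=m+\gamma\,(1-1/N)(p_1-p_0).
\]
For $N=1$, all equilibrium payoffs tend to $m$ whenever $\log L=o(n)$. For $N\ge2$ the same holds if $L/n\to0$, but $K_0$ has nonempty interior. It contains the social optimum, in which everybody gets $(\gamma-\alpha)p_1$, exactly when $N\ge\gamma/\alpha$. So for $\gamma\le2\alpha$ two populations can approach the optimum as soon as $L/n\to\infty$.}
\end{example}

\begin{remark}
The conclusions of Example \ref{ex} also hold if only the global states and the lottery are observed. All points of $F$, and the values $m_i$ and $M_i$, come from constant plays whose rules do not depend on $s$. Use these plays in the proof of Theorem \ref{thm:main}, with $\kappa'=\kappa''=0$. All members of a population then move with the same law, so Lemma \ref{lem:tests} applies with all origins pooled, and its tests are functions of the next global state. Up to constants, the right sides in Step 6 do not depend on $s$. So the fixed point can be sought among $d$ that do not depend on the origin.
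\end{remark}

\begin{remark}
A mean-field game with several populations can be rewritten as one with a single population on the disjoint union of the sets $S^i$. This does not contradict our results, because the merged game violates (A2). By Lemma \ref{lem:osc}, members of one population have continuation values within a constant of each other, so they can only be punished together. Between populations, value can be transferred instead of destroyed.
\end{remark}

\section{Concluding remarks.}

For finite games with positive transition probabilities, and equilibria that are public and symmetric within populations, the multiple-population mean-field game accounts for all limit payoffs when lifetimes are short compared with population sizes. When they are long compared with population sizes, the limit is $K_\kappa$, provided (A3) and the generic interior condition hold. With two or more populations this set can be much larger than the set of mean-field equilibrium payoffs already for $\kappa=0$.

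Several questions remain open. We have not identified the limit when $L/n$ tends to a positive constant, where a continuous-time game in the spirit of \cite{Sannikov} is the natural candidate. For $L/n\to0$ we prove only an inclusion. The same is true when transitions depend on the global state or, outside Example \ref{ex}, when only global states are observed. Equilibria that are asymmetric within a population are not covered.

\end{document}
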